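# How strong are cutset inequalities for capacitated survivable network design?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider installing integer capacities in an undirected graph on $n$ vertices so that multicommodity demands can be rerouted after any $k$ faults. The flow formulation with rounded cutset inequalities can underestimate the optimum by a factor of $(k+1)/2$. We determine what remains of this gap after adding the simplest strengthened cutset inequalities of the type studied by Bienstock and Muratore. If edges fail and the demands always connect all vertices, the worst-case gap is $\Theta(\log n/\log(k\log n))$ for every $k$. It thus decreases with $k$, and taking the integer hull of each individual cut does not improve its order. The worst-case gap is $\sqrt k$, up to factors polylogarithmic in $n$, in two other settings: vertex faults with demands that connect all surviving vertices, and edge faults with an arbitrary fixed set of commodities whose amounts may depend on the faults.

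## 1 Introduction.

Lower bounds for capacitated network design are usually computed from a multicommodity flow formulation, tightened by inequalities that each come from a single cut. This paper asks how good such bounds are when the network has to survive faults.

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, with a cost $c_e\ge0$ per unit of capacity, and let $1\le k\le n-2$. A *fault set* $F$ is a set of at most $k$ edges or, in the vertex model, of at most $k$ vertices. For each $F$, including $F=\emptyset$, we are given demands $d^F$ between the vertices of $G-F$. A vector $x\in R^E_+$ is *feasible* if every $d^F$ can be routed fractionally in $G-F$ within the capacities $x$. We assume that feasible vectors exist, and write OPT for the least cost of an integral one.

An instance is *spanning* if, for every $F$, the pairs with positive demand connect all vertices of $G-F$. This holds, for example, when all pairs have traffic and a positive fraction of each demand must be restored.

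Let $\delta^F(S)$ be the set of edges of $G-F$ that leave $S$, and let $d^F(S)$ be the demand that $S$ separates. The rounded cutset inequalities are

$$x(\delta^F(S))\ \ge\ \lceil d^F(S)\rceil. \tag{1}$$

Faults make them weak. Take $K_{2k+2}$ with unit costs and tiny demands between all pairs. In either fault model, $x\equiv1/(k+1)$ is feasible, satisfies (1), and costs $2k+1$. An integral solution needs degree $k+1$ at every vertex, so it costs at least $(k+1)^2$.

Bienstock and Muratore [6] addressed this weakness, for one fault, by studying the integer hull of the constraints on a single cut. For spanning instances, the simplest inequalities of their kind are

$$x(\delta^F(S))\ \ge\ k+1-|F|,\qquad \emptyset\ne S\subsetneq V(G-F). \tag{2}$$

They are valid because the support of an integral solution is $(k+1)$-edge-connected or $(k+1)$-vertex-connected. For $k=1$ and $F=\emptyset$ they are inequalities (10) and (41) of [6] with $L=D=1$. They also occur in connectivity design [19], [26].

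Let $\mathrm{LP}_1$ be the least cost of a feasible $x$ that satisfies (1) and (2). For edge faults, let $\mathrm{LP}_\infty$ be the least cost of a feasible $x$ whose restriction to each cut lies in the integer hull of all the inequalities (1) for that cut. This imposes, in particular, every facet found in Section 2 of [6]. We have $\mathrm{LP}_1\le\mathrm{LP}_\infty\le\mathrm{OPT}$.

Put

$$\tau=\frac{\ln n}{\ln(k\ln n)}.$$

We prove the following bounds on the worst-case value of $\mathrm{OPT}/\mathrm{LP}_1$.

| Section | Faults | Demands | Upper bound | Lower bound |
|---|---|---|---|---|
| 2 | edges | spanning | $O(\tau)$ | $\Omega(\tau)$, also for $\mathrm{LP}_\infty$ |
| 3 | vertices | spanning | $O(\sqrt k\log^2n)$ | $\Omega(\sqrt k)$, on $2k+2$ vertices |
| 4 | edges | any fixed set of pairs | $O(\sqrt k\log^3n)$ | $\Omega(\sqrt k)$, on $k+3$ vertices, also for $\mathrm{LP}_\infty$ |

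The first row is the main result. Without (2) the gap grows at least linearly in $k$. With (2) it decreases, and it is bounded when $k\ge n^\varepsilon$ for a fixed $\varepsilon>0$. The first two lower bounds use a single demand matrix. The third uses amounts that depend on $F$.

The upper bounds use only feasibility and (2), and the rounding takes randomized polynomial time for every $k$. For fixed $k$ this linear program can be solved in polynomial time, so we also obtain approximation algorithms with these ratios.

For networks without faults, Mansour and Peleg [24] obtained a logarithmic approximation by routing on a light spanner. This does not extend directly, because a spanner that tolerates $k$ faults can be far heavier than the cheapest subgraph that stays connected under them [7]. Chekuri, Gupta, Kumar, Naor and Raz [12] gave an $O(k)$-approximation for adding backup capacity to a given primary network. For connectivity problems with groups or nonuniform faults, [13] and [14] give ratios polynomial in $k$ and $\log n$. We know of no earlier bound sublinear in $k$ for the multicommodity model above. The sampling arguments we use for cuts go back to Karger [21]; see also [9]. Other tools are credited where they appear.

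## 2 The model with edge faults.

**Theorem 2.1** *For all $1\le k\le n-2$, the suprema of $\mathrm{OPT}/\mathrm{LP}_1$ and of $\mathrm{OPT}/\mathrm{LP}_\infty$, over spanning instances with $k$ edge faults and at most $n$ vertices, are both $\Theta(\tau)$.*

We identify subgraphs with their edge sets, write $\chi^H$ for an incidence vector, and put $\delta_H(S)=\delta(S)\cap H$. We write $z\preceq_F y$ if one can simultaneously send $z_e$ units between the ends of each $e\notin F$, in $G-F$, within the capacities $y$. For a semimetric $\ell$ on $V$, let $\ell(e)$ be the distance between the ends of $e$. By linear programming duality, $z\preceq_Fy$ holds exactly when

$$\sum_{e\notin F}z_e\,\ell(e)\ \le\ \sum_{e\notin F}y_e\,\ell(e)\quad\text{for every semimetric }\ell. \tag{3}$$

The upper bound comes from a rounding theorem in which the demands play no part.

**Theorem 2.2** *Let $H$ be a $(k+1)$-edge-connected spanning subgraph of $G$, and let $x\in R^E_+$. There is a vector $y\in Z^E_+$ such that $x\preceq_Fy$ for every set $F$ of at most $k$ edges, and*

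$$c(y)=O(\tau)\,\bigl(c(x)+c(H)\bigr).$$

To apply it, let $x$ be feasible and satisfy (2). Then $\min(x,1)$ has value at least $k+1$ on every cut. Indeed, either the cut has $k+1$ edges with $x_e\ge1$, or we can use those edges as $F$ in (2).

Jain [20] showed that if a vector in $[0,1]^E$ meets given integer pairwise edge-connectivity requirements, then so does a subgraph of at most twice its cost. Hence we may take $c(H)\le2c(x)$. The resulting $y$ is feasible, which gives the upper bound in Theorem 2.1.

The following standard estimate will be used several times.

**Lemma 2.3** *Let $X_i$ be independent Bernoulli or Poisson variables, and let $b\ge1$. For each integer $j\ge1$, let $\mathcal A_j$ be a family of at most $e^{bj}$ index sets. With probability at least $0.9$,*

$$\mathbb E[X(A)]\le2X(A)+32bj\quad\text{for all $j$ and all }A\in\mathcal A_j.$$

Proof. Only sets with mean above $32bj$ can fail. By the Chernoff bound, each of them falls below half its mean with probability at most $e^{-4bj}$. Finally, $\sum_je^{-3bj}<0.1$. ■

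We prove Theorem 2.2 separately for $k\le\ln^4n$ and $k>\ln^4n$. In each case we choose a rate $\rho$ with $1\le\rho=O(\tau)$ and begin in the same way.

Every edge that lies in $H$ or has $\rho x_e\ge1$ receives capacity $\lceil x_e\rceil$. This costs at most $(1+\rho)c(x)+c(H)$. Let $z$ equal $x$ on the other edges and $0$ elsewhere. It remains to find an integral $y$ with $z\preceq_Fy$ for all $F$.

Let $Y$ contain each edge $e$ independently with probability $\rho z_e$. Then $Y\cap H=\emptyset$, and $c(Y)\le10\rho\,c(x)$ with probability at least $0.9$.

### 2.1 Few faults

Here we route on a light spanner and use $Y$ for repairs. The next lemma reduces the repairs to a condition on cuts. It uses the random partitions of [8] and [18].

**Lemma 2.4** *Let $\ell$ be a semimetric on $V$ and let $\emptyset\ne T\subseteq V$. There is a nonnegative combination $\mu$ of cut semimetrics such that $\mu\le4(1+\ln|T|)\,\ell$ and*

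$$\ell(u,v)\le2\ell(u,T)+2\mu(u,v)\quad\text{for all }u,v.$$

Proof. Order $T$ at random. Let $g_i(v)$ be the distance from $v$ to the first $i$ members, with $g_0=\infty$. Put $S_{i,r}=\{v:g_i(v)\le r<g_{i-1}(v)\}$ and

$$\mu(u,v)=\mathbb E\sum_i\int_0^\infty\bigl|\chi^{S_{i,r}}(u)-\chi^{S_{i,r}}(v)\bigr|\,dr.$$

Each $S_{i,r}$ has diameter at most $2r$. So if $\ell(u,T)\le r<\ell(u,v)/2$, some $S_{i,r}$ contains $u$ but not $v$. This proves the displayed inequality.

Each $g_i$ with $i\ge1$ is 1-Lipschitz, so the $i$th integral is at most $2\ell(u,v)$. It vanishes unless $g_i<g_{i-1}$ at $u$ or at $v$, which has probability at most $2/i$. Summing over $i$ gives the bound on $\mu$. ■

Proof of Theorem 2.2 for $k\le\ln^4n$. Put

$$t=\lceil2\ln n/\ln\ln n\rceil,\qquad\gamma=8(1+\ln2k),\qquad\rho=2\gamma\sqrt{\ln n}.$$

Both $t$ and $\rho$ are $O(\tau)$.

By [11], $G$ has a subgraph $Q$, of cost $O(n^{1/t})$ times that of a minimum spanning tree, in which the ends of every edge $e$ are joined by a path $P_e$ of cost at most $4tc_e$. Here $n^{1/t}\le\sqrt{\ln n}$. Let $f$ be the load obtained by sending $z_e$ along each $P_e$. Then $\lceil2f\rceil$ costs at most $8t\,c(x)+O(\sqrt{\ln n})\,c(H)$.

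A graph of edge-connectivity $\lambda>0$ has at most $n^{2j}$ cuts of size at most $j\lambda$ [21]. So at most $n^{2j}$ cuts have $|\delta_H(S)|=k+j$. By Lemma 2.3 we may assume that, for every $j$, these cuts satisfy

$$\gamma\,z(\delta(S))\le|\delta_Y(S)|+32j\sqrt{\ln n}.$$

After $k$ deletions, such a cut keeps at least $|\delta_Y(S)|$ edges of $Y\cup H$ and at least $j$ edges of $H$. Hence $y'=\chi^Y+(1+\lceil32\sqrt{\ln n}\rceil)\chi^H$ satisfies

$$y'(\delta^F(S))\ge\gamma\,z(\delta^F(S))\quad\text{for all $S$ and $F$}. \tag{4}$$

We check (3) for $y=\lceil2f\rceil+y'$. For $F=\emptyset$ the paths $P_e$ suffice. Otherwise, apply Lemma 2.4 with $T$ the set of ends of edges of $F$. For every edge $e=uv$,

$$\ell(e)\le2\sum_{a\in P_e\setminus F}\ell(a)+2\mu(e),$$

because either $P_e$ avoids $F$, or an initial segment of $P_e$ that avoids $F$ joins $u$ to $T$.

Multiply by $z_e$ and sum over $e\notin F$. The first terms contribute at most $\sum_{a\notin F}2f_a\ell(a)$. By (4), the second terms contribute at most

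$$\frac2\gamma\sum_{e\notin F}y'_e\,\mu(e)\ \le\ \sum_{e\notin F}y'_e\,\ell(e).$$

This proves (3), and $y$ has the required cost. ■

### 2.2 Rounding on near-minimum cuts

For large $k$ we can afford only a constant loss on the smallest cuts of $H$, which is more than Lemma 2.3 provides. Let $\lambda$ be the edge-connectivity of $H$. Call a cut *near-minimum* if $|\delta_H(S)|<6\lambda/5$.

A *trace* of a family $\mathcal P$ on a set $U$ is a nonempty set $P\cap U$ with $P\in\mathcal P$. Call a family of subsets of $E$ *shallow* if, for all $U\subseteq E$ and $s\ge1$, it has at most $64s|U|$ distinct traces on $U$ of size at most $s$.

**Lemma 2.5** *There is a shallow family $\mathcal P$ such that, for every near-minimum cut, the set $\delta(S)\subseteq E$ is a union of at most four members of $\mathcal P$.*

Proof. Two cuts *cross* if all four intersections of their shores are nonempty. Divide the near-minimum cuts into the connected components of the crossing relation. The *atoms* of a component are the maximal vertex sets that none of its cuts splits. If a component consists of one cut, put $\delta(S)$ itself in $\mathcal P$.

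Every other component $\mathcal C$ has a polygon representation, by the theorem of Benczúr [4]; see also [5]. Its cuts correspond to diagonals of a convex polygon. Its atoms are placed in the cells formed by these diagonals, so that each diagonal partitions them as its cut does. Every side of the polygon borders a cell that holds an atom.

Number the corners $1,\dots,N$. For a representing diagonal $(i,j)$ with $i<j$, let $R_{ij}$ be the shore facing away from the side $\{N,1\}$. The representation gives:

(a) $R_{ij}\subseteq R_{i'j'}$ if $i'\le i<j\le j'$, and $R_{ij}\cap R_{i'j'}=\emptyset$ if $j\le i'$;

(b) there are vertices $o_1,\dots,o_N$ such that $o_h\in R_{ij}$ exactly when $i\le h<j$.

Among the diagonals with $v\in R_{ij}$, let $\alpha(v)$ be the largest $i$ and $\omega(v)$ the smallest $j$. If there are none, put $\alpha(v)=0$ and $\omega(v)=N+1$. We claim that, for a representing diagonal $(i,j)$,

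$$i<\alpha(v)\ \text{ and }\ j>\omega(v)\quad\Longrightarrow\quad v\in R_{ij}. \tag{5}$$

Suppose not. Write $\alpha=\alpha(v)$ and $\omega=\omega(v)$, and choose diagonals with $v\in R_{\alpha j'}\cap R_{i'\omega}$. By (a), $i'<i<\alpha<\omega<j<j'$.

Classify the vertices by their membership in $R_{\alpha j'}$, $R_{i'\omega}$ and $R_{ij}$. The classes $110$, $000$, $011$ and $101$ contain $v$, $o_N$, $o_i$ and $o_\omega$ respectively. So at least $\lambda$ edges of $H$ leave each of them. An edge leaving one of these classes lies in at least one of the three cuts, and an edge joining two of them lies in two. Thus $4\lambda<3\cdot6\lambda/5$, a contradiction. This proves (5).

For each representing diagonal $(i,j)$, put the following sets in $\mathcal P$. The ends of an edge may be named in either order.

$$\begin{aligned}
P_1&=\{uv\in E:\ \alpha(v)<i<\alpha(u),\ j>\omega(u)\},\\
P_2&=\{uv\in E:\ \omega(u)<j<\omega(v),\ i<\alpha(u)\},\\
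P_3&=\{uv\in\delta(R_{ij}):\ i\in\{\alpha(u),\alpha(v)\}\},\\
P_4&=\{uv\in\delta(R_{ij}):\ j\in\{\omega(u),\omega(v)\}\}.
\end{aligned}$$

By (5), all four lie in $\delta(R_{ij})$. Conversely, suppose $u\in R_{ij}$, $v\notin R_{ij}$ and $uv\notin P_3\cup P_4$. Then $i<\alpha(u)$ and $j>\omega(u)$, while (5) gives $i>\alpha(v)$ or $j<\omega(v)$. So the union of the four sets is $\delta(R_{ij})$.

*Traces from one component.* Fix $U$ and $s$. Let $m_{\mathcal C}$ be the number of pairs of distinct atoms of $\mathcal C$ that are joined by edges of $U$. Edges joining the same pair belong to the same sets above.

As $i$ varies, the set of these pairs with $\alpha(v)<i<\alpha(u)$ takes at most $2m_{\mathcal C}$ nonempty values. For each value, the traces of $P_1$ are nested as $j$ varies. So the sets $P_1$ give at most $2sm_{\mathcal C}$ traces of size at most $s$.

For $P_3$, let $m_i$ be the number of pairs with $i\in\{\alpha(u),\alpha(v)\}$, so that $\sum_im_i\le2m_{\mathcal C}$. With $i$ fixed, (a) shows that each pair is separated for an interval of values of $j$. This gives at most $2m_i$ traces.

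The sets $P_2$ and $P_4$ are handled symmetrically. Altogether, $\mathcal C$ gives at most $12sm_{\mathcal C}$ traces of size at most $s$.

*Summing over components.* Fix a root vertex, and from now on represent each cut by the shore that avoids it. Let $W_{\mathcal C}$ be the union of the shores of $\mathcal C$, which is the complement of its root atom. For distinct components $\mathcal C$ and $\mathcal D$,

$$W_{\mathcal D}\text{ lies in one atom of }\mathcal C,\quad\text{or}\quad W_{\mathcal C}\text{ lies in one atom of }\mathcal D. \tag{6}$$

To see this, note that a shore of $\mathcal D$ containing a shore $S$ of $\mathcal C$ also contains every shore that crosses $S$. It therefore contains $W_{\mathcal C}$. If this happened in both directions, the components would share a shore. So we may assume that no shore of $\mathcal D$ contains one of $\mathcal C$. Then each shore of $\mathcal D$ lies in an atom of $\mathcal C$, and crossing shores lie in the same atom. This proves (6).

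By (6), the non-root atoms of all the components form a laminar family. Hence they have at most $4|U|$ traces on the set $X$ of ends of edges of $U$. Let $p_{\mathcal C}$ be the number of non-root atoms of $\mathcal C$ that meet $X$.

A component with $p_{\mathcal C}=0$ gives no trace on $U$. One with $p_{\mathcal C}=1$ can give only the set of edges of $U$ that leave its one such atom. Together these components give at most $4|U|$ traces.

By (6), non-root atoms of two different components with $p_{\mathcal C}\ge2$ cannot have the same trace on $X$. Also, an edge joins two non-root atoms in at most one component. Hence the components with $p_{\mathcal C}\ge2$ satisfy

$$\sum m_{\mathcal C}\ \le\ |U|+\sum p_{\mathcal C}\ \le\ 5|U|.$$

The total number of traces of size at most $s$ is therefore at most $4|U|+60s|U|$. ■

The next lemma is a form of quasi-uniform sampling, due to Varadarajan [27] and developed in [10] and [3]. We include a proof of the version we need.

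**Lemma 2.6** *Let $\mathcal P$ be shallow and $z\in[0,1]^E$. There is a random set $Z\subseteq E$ with $\Pr[e\in Z]=O(z_e)$ such that always $|Z\cap P|\ge z(P)/2-1$ for every $P\in\mathcal P$.*

Proof. Obtain $w$ by rounding each positive $z_e$ up to a power of two. Let $N$ run down through the powers of two, from the largest value of $1/w_e$ to a large absolute constant $N_0$.

In phase $N$, toss a fair coin for each member of $U=\{e:w_e=1/N\}$. Call $T\subseteq U$ *unlucky* if $|T|>\sqrt N$ and $T$ receives fewer than $(1-N^{-1/8})|T|/2$ heads. Let $\pi(T)$ be the probability of this event. For any $U'\subseteq U$, the Chernoff bound and shallowness give

$$\sum_{T\text{ a trace on }U'}|T|\,\pi(T)\ \le\ 64|U'|\sum_{s>\sqrt N}s^2e^{-sN^{-1/4}/4}\ \le\ \frac{|U'|}{N^2},$$

provided $N_0$ is large. So, before tossing the coins, we can order $U$ as $e_1,e_2,\dots$ in such a way that $e_i$ lies in an unlucky trace on $U_i=\{e_i,e_{i+1},\dots\}$ with probability at most $N^{-2}$.

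If $e_i$ does lie in such a trace, raise its weight to $1$. Otherwise change its weight to $2/N$ on heads and to $0$ on tails. Expected weights grow by a factor of at most $1+1/N$.

Given $P\in\mathcal P$, take the first $e_i\in P$ for which $P\cap U_i$ is not unlucky. All earlier members of $P\cap U$ receive weight $1$; if there is no such $e_i$, all members do. The set $P\cap U_i$ either had weight at most $N^{-1/2}$, or keeps at least a $1-N^{-1/8}$ fraction of its weight. So the new weight of $P$ is at least

$$(1-N^{-1/8})\,w(P)-N^{-1/2}.$$

Choose $N_0$ so that $N^{-1/8}$ sums to at most $1/2$ over the phases, and let $Z$ be the final support of $w$. Then $|Z\cap P|\ge w(P)\ge z(P)/2-1$. The final positive weights exceed $1/N_0$, so $\Pr[e\in Z]\le N_0\,\mathbb E[w_e]=O(z_e)$. ■

One of the four sets in Lemma 2.5 carries at least a quarter of $z(\delta(S))$. We therefore have:

**Proposition 2.7** *For every $z\in[0,1]^E$ there is a subset $Z$ of its support, with $c(Z)=O(c(z))$, such that every near-minimum cut satisfies*

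$$z(\delta(S))\le8\,\bigl(|\delta_Z(S)|+1\bigr).$$

### 2.3 Many faults

Assume now that $k>\ln^4n$. Put $t=\lceil2\ln n/\ln k\rceil$ and $\rho=8t$. Then $\rho=O(\tau)$ and $n^{1/t}\ln^2n\le k$. We first find a no-fault routing in which every edge carries a bounded load.

**Lemma 2.8** *With probability at least $0.9$ we have $z\preceq_\emptyset\chi^Y+\beta\chi^H$, where $\beta=1000$.*

Proof. By the theorem of Tutte and Nash-Williams, $H$ contains $\lceil k/2\rceil$ edge-disjoint spanning trees. A *pattern* of order $j$ consists of one of these trees, a partition of its vertices into $j$ subtrees, and a graph on these $j$ parts with at most $2jn^{1/t}$ edges. Its *far set* $\Sigma$ consists of the edges of $G$ whose ends lie in parts at distance at least $2t$ in that graph.

There are at most $e^{bj}$ patterns of order $j$, where $b=5n^{1/t}\ln n$. By Lemma 2.3 we may assume that all of them satisfy

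$$\rho\,z(\Sigma)\le2|Y\cap\Sigma|+32bj. \tag{7}$$

We check (3) for a semimetric $\ell$. Let $L$ be the least total length of one of the trees, so that $L\le2\ell(H)/k$. All distances are at most $L$, and we may assume $L>0$.

For $0<\sigma\le L$, this tree can be divided into $j\le3L/\sigma$ subtrees of diameter at most $\sigma$. To do so, root it and cut every edge along which the depth crosses a randomly shifted grid of spacing $\sigma/2$. On average at most $2L/\sigma$ edges are cut.

Join two parts if they contain vertices within distance $\sigma$ of each other. Every graph on $j$ vertices has a subgraph with at most $j^{1+1/t}+j$ edges that stretches distances by at most $2t-1$ [1]. Such a subgraph gives a pattern with

$$\{e:\ell(e)\ge4t\sigma\}\ \subseteq\ \Sigma\ \subseteq\ \{e:\ell(e)>\sigma\}.$$

The first inclusion holds because a path of $2t-1$ steps through $2t$ parts spans a distance of at most $(4t-1)\sigma$. The second holds because joined parts remain within $2t-1$ steps.

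Now (7) gives

$$\rho\,z(\{e:\ell(e)\ge4t\sigma\})\ \le\ 2\,|\{e\in Y:\ell(e)>\sigma\}|+96bL/\sigma.$$

Integrate over $L/n^2\le\sigma\le L$. Since $\rho=8t$ and $\rho z(E)\le n^2$, we obtain

$$2\sum_ez_e\ell(e)-L\ \le\ 2\ell(Y)+192bL\ln n\ \le\ 2\ell(Y)+960kL.$$

As $kL\le2\ell(H)$, this proves (3). ■

Proof of Theorem 2.2 for $k>\ln^4n$. Fix a routing as in Lemma 2.8, and take $Z$ from Proposition 2.7. Given $F$, keep the flow paths that avoid $F$. The other paths carry at most $\beta k$ in total. We must send this lost flow again between its original ends.

Call a cut *thin* if $|\delta_H(S)\setminus F|<(k+1)/5$. A thin cut is near-minimum. It contains more than $4(k+1)/5$ edges of $F\cap H$, so

$$|\delta_H(S)\,\triangle\,F|<2(k+1)/5.$$

Two different thin cuts would therefore give $|\delta_H(S\triangle S')|<4(k+1)/5$, which is impossible. So there is at most one thin cut.

Suppose there is one, say $\delta(S)$. Since $H$ and $Z$ are disjoint, at least $|\delta_Z(S)|+1$ edges of $H\cup Z$ survive in it. The lost flow that must cross it is at most $z(\delta(S))$. By Proposition 2.7, this flow can be assigned to the surviving edges, at most $8$ units to each. Each assigned amount then needs only to be carried to and from its edge, between vertices on the same side of the cut.

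Whether or not a thin cut exists, we are left with demands of total value at most $2\beta k$, between pairs that no thin cut separates. By Menger's theorem, each such pair is joined by at least $(k+1)/5$ edge-disjoint paths in $H-F$. Splitting each demand equally among these paths loads an edge by at most $10\beta$. Hence

$$z\ \preceq_F\ \chi^Y+8\chi^Z+(11\beta+8)\chi^H$$

for every $F$, and this vector has the required cost. ■

### 2.4 The lower bound

Let $g\ge2$ and $q=g(k+1)$. By Erdős and Sachs [16], there is a $2q$-regular graph of girth greater than $g$ on $q^{O(g)}$ vertices. Choose a minimal vertex set $W$, with $|W|\ge2$, that induces at least $q(|W|-1)$ edges. By minimality, the induced graph $G$ is $q$-edge-connected.

Give each of the $m$ edges of $G$ cost $1$, and a demand of $1/g$ between its ends. All demands must be met in full under every fault set.

In an integral solution, the demand of an edge with capacity zero travels over at least $g$ edges. It therefore consumes at least one unit of capacity in total. So the cost is at least the number of edges with capacity zero. It is also at least the number of other edges. Thus $\mathrm{OPT}\ge m/2$.

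The vector $x\equiv2/g$ is feasible. Route the demand of each surviving edge directly, and split that of each deleted edge over $k$ edge-disjoint surviving paths.

Now take a cut with $r\ge q$ edges. Unit capacities on any $\lceil r/g\rceil+k\le2r/g$ of them satisfy all the inequalities (1) for this cut. The vector $x$ dominates the average of these integral vectors. Therefore $\mathrm{LP}_\infty\le2m/g$, and the ratio is at least $g/4$.

If $\tau$ exceeds a suitable constant, we can choose $g=\Omega(\tau)$ with $q^{O(g)}\le n$. Otherwise the lower bound is trivial. This completes the proof of Theorem 2.1. ■

## 3 An extension to vertex deletions

Under vertex faults the inequalities (2) still help, but a dependence on $k$ remains. Here and in Section 4 we use the approximate max-flow min-cut theorem [2], [23]: for some $\gamma\ge1$ with $\gamma=O(\log n)$, demands can be routed whenever every cut has capacity at least $\gamma$ times the demand it separates.

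**Theorem 3.1** *Every spanning instance with $k$ vertex faults satisfies $\mathrm{OPT}=O(\sqrt k\log^2n)\,\mathrm{LP}_1$.*

Proof. Let $x$ be feasible and satisfy (2). We first show that $\min(x,1)$ satisfies (2) as well.

Suppose $\delta^F(S)$ has exactly $q$ edges with $x_e\ge1$. We may assume $q\le k-|F|$. The cut separates at least $n-|F|-1>q$ pairs, so some separated pair $u,v$ is not joined by one of these edges. Add to $F$ an end, other than $u$ and $v$, of each of the $q$ edges. Inequality (2) for the enlarged set shows that the remaining edges have total value at least $k+1-|F|-q$, as required.

A vector in $[0,1]^E$ that satisfies (2) can be rounded to a $(k+1)$-vertex-connected spanning subgraph, losing a factor $O(\log^2(k+1))$ in cost [17], [25]. Let $H$ be such a subgraph, so that $c(H)=O(\log^2n)\,c(x)$.

Put $\rho=2\gamma\sqrt k\ln n$. If $\rho x_e\ge1$, let $y_e=\lceil\rho x_e\rceil$. Otherwise let $y_e$ be an independent Bernoulli variable with mean $\rho x_e$.

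For each $F$, fix a spanning tree of $H-F$. A cut of $G-F$ is determined by the tree edges it contains. So there are at most $(n+1)^{2kj}$ choices of $F$ and of a cut with exactly $j$ tree edges. By Lemma 2.3, with probability at least $0.9$ all of them satisfy

$$\rho\,x(\delta^F(S))\le2y(\delta^F(S))+64kj\ln(n+1).$$

Multiplying by $\gamma/\rho$, we obtain

$$\gamma\,d^F(S)\le(y+\beta\chi^H)(\delta^F(S))$$

for an integer $\beta=O(\sqrt k)$. So $y+\beta\chi^H$ is feasible. Its expected cost is $O(\sqrt k\log^2n)\,c(x)$, and Markov's inequality completes the proof. ■

**Example 3.2** Let $p=k+1$ and $q=\sqrt p$. Take the complete graph on $a_1,\dots,a_p,b_1,\dots,b_p$. Edges among the $a_i$ and among the $b_i$ are free. Each *matching* edge $a_ib_i$ costs $q/p$, and each *cross* edge $a_ib_j$ with $i\ne j$ costs $1$. Every surviving pair $a_i,b_j$ has demand $q/p^2$.

The free edges and the matching form a $p$-vertex-connected graph $H$. Add to $\chi^H$ the capacity $q/p^2$ on every edge $a_ib_j$. The result is feasible, satisfies (1) and (2), and costs at most $3q$.

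Suppose an integral solution costs less than $p/10$. Its cross edges involve fewer than $p/5$ indices, and its matching edges have total capacity less than $pq/10$. So for some uninvolved index $h$, the edge $a_hb_h$ has capacity less than $q/8$.

Choose a set $I$ of $\lfloor k/2\rfloor$ indices that contains all the involved ones but not $h$. Delete $a_i$ for $i\in I$, and $b_j$ for $j\notin I\cup\{h\}$. After these $k$ deletions, a demand of at least $q/4$ must use the edge $a_hb_h$, a contradiction. Hence $\mathrm{OPT}/\mathrm{LP}_1\ge\sqrt{k+1}/30$.

## 4 A model with transit vertices

We return to edge faults and drop the spanning assumption. We assume only that the set of pairs with positive demand is the same for all $F$; the amounts may vary. Inequality (2) is now imposed on the cuts that separate such a pair.

**Theorem 4.1** *Every such instance satisfies $\mathrm{OPT}=O(\sqrt k\log^3n)\,\mathrm{LP}_1$.*

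Rounding edges independently would destroy long paths of small capacity, so we sample whole paths. We use the vertex sparsifier theorem [22], [15] in the following form. Given capacities $w$ and a vertex set $K$, there is a weighted collection of paths, with both ends in $K$ and load $O(\log n)\,w$, with this property: for each $R\subseteq K$, the paths with exactly one end in $R$ weigh at least as much as a minimum cut between $R$ and $K\setminus R$.

**Lemma 4.2** *Let $w\in[0,1]^E$, with $w=1$ on a set $A\subseteq E$. There is a vector $y\in Z^E_+$, with $\max_ey_e=O(\log^2n)$ and $c(y)=O(\log^2n)\,c(w)$, such that for every $S\subseteq V$ some $S'\subseteq V$ satisfies*

$$\delta_A(S')=\delta_A(S),\qquad w(\delta(S'))\le y(\delta(S)).$$

Proof. In a Gomory–Hu tree of $w$, contract the edges of value at least $1$. Call the resulting vertex sets *classes*. Every edge of $A$ lies inside a class, and each remaining tree edge defines a cut of weight less than $1$.

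Root the tree of classes. For a class $K$, let $V_K$ consist of $K$ and all its child subtrees except one with the most vertices. Then $w(\delta(V_K))\le2$, and each vertex lies in at most $1+\log_2n$ of the sets $V_K$.

Given $S$, choose $S_K\subseteq V_K$ with $S_K\cap K=S\cap K$ so as to minimize the weight $\phi_K(S)$ of its cut in $G[V_K]$. This cut contains no edge of $A$ outside $K$. Otherwise, removing from $S_K$ the child subtree containing that edge would save weight $1$ and add less than $1$.

Let $S'$ be the symmetric difference of the sets $S_K$, over the classes that contain an edge of $\delta_A(S)$. Then $\delta_A(S')=\delta_A(S)$ and

$$w(\delta(S'))\le\sum_K\phi_K(S)+2|\delta_A(S)|. \tag{8}$$

Apply the sparsifier theorem to each $K$ in $G[V_K]$. Take each path an independent Poisson number of times, with mean twice its weight, and let $y'$ be the resulting load. Then $y'_e$ is Poisson with mean $O(\log^2n)\,w_e$. So with probability at least $0.8$, the vector $y'$ obeys both bounds in the statement.

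By [20], there is a forest $B$ of cost at most $2c(w)$ that connects each class. The set $\delta_B(S)$ determines which paths have their ends separated by $S$. There are at most $n^j$ choices of this set with $j$ edges, and no path is separated when $j=0$. By Lemma 2.3, with probability at least $0.9$,

$$\sum_K\phi_K(S)\le y'(\delta(S))+16\,|\delta_B(S)|\ln n\quad\text{for all }S.$$

In view of (8), we may take $y=y'+\lceil16\ln n\rceil\chi^B+2\chi^A$. ■

Proof of Theorem 4.1. Let $x$ be feasible and satisfy (2). As in Section 2, [20] gives a subgraph $H$ of cost at most $2c(x)$ in which every demand pair is $(k+1)$-edge-connected.

Put $\rho=\gamma\sqrt k$ and $A=H\cup\{e:\rho x_e\ge1\}$. Let $w$ equal $1$ on $A$ and $\rho x$ elsewhere. Take $y$ from Lemma 4.2, and let $M=\max_ey_e$. Obtain $\bar y$ from $y$ by adding $\lceil\rho x_e\rceil$ on each $e\in A$.

Every demand pair is connected in $A$, so $S$ and $S'$ separate the same pairs. Hence

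$$\rho\,d^F(S)\ \le\ \rho\,x(\delta^F(S'))\ \le\ \rho\,x(\delta_A(S)\setminus F)+w(\delta(S'))\ \le\ \bar y(\delta^F(S))+kM.$$

Dividing by $\sqrt k$ gives $\gamma\,d^F(S)\le\bar y(\delta^F(S))+M\sqrt k$. If $d^F(S)>0$, some edge of $H$ survives in the cut. So $\bar y+\lceil M\sqrt k\rceil\chi^H$ is feasible, and it costs $O(\sqrt k\log^3n)\,c(x)$. ■

**Example 4.3** Let $p=k+1\ge25$ and $q=\lfloor\sqrt p\rfloor$. Take a clique on $p$ vertices whose edges cost $1$. Join each clique vertex to two new vertices $s$ and $s'$ by *outer* edges of cost $q/p$.

Call a fault set *special* if it consists of outer edges leaving $\{s\}\cup I$, for some set $I$ of $\lfloor p/2\rfloor$ clique vertices. The only commodity is $\{s,s'\}$. Its demand is $q$ under special fault sets, including the empty one, and $1$ otherwise.

Let $x$ equal $1$ on the outer edges and $6q/p^2$ on the clique edges. It costs at most $5q$. Consider the cut around $\{s\}\cup J$, where $J$ is a set of clique vertices. At least one of its $p$ outer edges always survives.

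- If $p/4\le|J|\le3p/4$, the cut has at least $3p^2/16$ clique edges. Its outer edges together with any $q$ of these satisfy (1), and $x$ dominates the average of such vectors.
- Otherwise, a special fault set leaves at least $|I\triangle J|\ge q$ outer edges in the cut, so the outer edges alone satisfy (1).

By the max-flow min-cut theorem $x$ is feasible. Thus $\mathrm{LP}_\infty\le5q$.

Suppose an integral solution costs less than $q^2/10$. Its clique edges touch fewer than $p/5$ vertices, and we choose $I$ to contain all of these. One of the $p$ outer edges leaving $\{s\}\cup I$ has capacity less than $q/10$. Deleting the other $k$ gives a contradiction. Hence $\mathrm{OPT}/\mathrm{LP}_\infty\ge q/50$.

### 4.1 Remaining questions

Three cases are not settled here.

1. Example 4.3 uses amounts that depend on the fault set. With transit vertices and a single demand matrix, the true exponent of $k$ may be below $1/2$.
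2. Example 3.2 is a lower bound for $\mathrm{LP}_1$ only. We do not know the gap for vertex faults when the exact integer hull of every cut is imposed.
3. We have not treated vertex faults without the spanning assumption.
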